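\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\Sm}{\mathsf S}
\newcommand{\We}{\hat W}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\GP}{C_{\mathrm{GP}}}
\newcommand{\eps}{\epsilon}

\title{Optimal Sampling Distributions for the Probabilistic Reach-Avoid Problem:\\ Error Propagation as a Channel Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

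\begin{document}
\maketitle

\begin{abstract}
This article concerns Fitted Value Iteration for reach-avoid problems over controlled Markov processes with general state spaces. Each iteration can amplify the error of the previous one, by a factor that depends on the distribution from which states are sampled. We ask how small the exact factor, the Lipschitz constant of the Bellman operator in a weighted $p$-norm, can be made by choosing this distribution. We prove that an optimal distribution exists, and that the optimal value is a stationary, entropy-penalized form of the Gelfand--Pinsker capacity of the channel from the action to the next state. A companion formula gives the threshold at which some distribution stabilizes the relaxed least-squares iteration for all convex function classes. For diffusions with a small time step, the optimal growth rate is the principal eigenvalue of a control problem that rewards the variance of a randomized drift. When the least-squares eigenvalue is negative, one smooth density stabilizes the unrelaxed iteration for every convex class. When it is positive, every density admits a single feature on which the iteration diverges. The threshold is computed in closed form for a heating model.
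\end{abstract}

\section{Introduction}

The reach-avoid problem asks for the largest probability with which a controlled Markov process can be steered into a target set before it leaves a safe set. Over a continuous state space its dynamic programming recursion has to be approximated. Fitted Value Iteration (FVI) does so by regression, on states drawn from a distribution $\eta$ that the user selects \citep{MS08}.

\citet{HBA14} adapted FVI to reach-avoid specifications. They showed that one iteration multiplies the error, in the $\eta$-weighted $p$-norm, by at most $B^{1/p}$, where $B$ is an explicit scaling factor. In their case study $B$ is reported as $3.07$, and the error bound exceeds one after a few iterations. They conclude by suggesting a search for better sampling distributions. We determine the limit of such a search: \emph{how much amplification is forced by the dynamics, whatever distribution is used and however sharply the step is analyzed?}

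Without control the answer is classical. The norm of a nonnegative matrix can be brought down to its spectral radius by a diagonal scaling \citep{SW62}, and the stationary distribution stabilizes policy evaluation \citep{TVR97}; see \citet{K11} for other stabilizing distributions. With control, one distribution has to serve all policies at once. Available stability conditions concern given features and a given distribution \citep{MMR08,C22,LL26}. Recently \citet{VK26} obtained local contraction of soft fitted Q-iteration under occupancy weights, and global convergence by changing the weights along the way. \citet{YLL26} showed that the discounted soft Bellman operator on $n$ state-action pairs contracts a $p$-norm once $p>\log n/\log(1/\gamma)$. Multi-step concentrability \citep{MS08}, and its minimum over distributions \citep{X23}, can be far smaller than powers of a one-step factor. These coefficients multiply the inherent Bellman error of the function class, however, and do not exclude divergence. We know of no earlier characterization of the best one-step factor of a given controlled process.

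This article provides one. View the transition kernel as a noisy channel from the action to the next state $Y$, with the current state $X$ known to the sender only. \citet{GP80} showed that the capacity of such a channel is the maximum of $I(U;Y)-I(U;X)$ over an auxiliary variable $U$. For the exact scaling factor $B_p(\eta)$ we prove that
\[
\min_\eta\ \log B_p(\eta)=\sup\big\{I(U;Y)-I(U;X)-pD\big\},
\]
where $X$ and $Y$ are required to have the same law, and $D$ is the relative entropy paid for altering the transitions (Theorem~\ref{thm:main}). For discounted processes this identifies, asymptotically, the least $p$ for which some weighted $p$-norm is contracted (Corollary~\ref{cor:disc}). For diffusions with a small time step we reduce the optimization to an eigenvalue problem, and obtain a sharp stability threshold for least-squares FVI (Theorem~\ref{thm:diff}).

The arguments use three known ideas. These are the duality between norm inequalities and entropy inequalities \citep{CC09,LCCV17}, the construction of weights by convex separation \citep{M74,RdF84}, and the relaxation of variational problems by fine oscillations \citep{D08}. All proofs are deferred to the Appendix.

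\section{The Reach-Avoid Problem and Its Scaling Factors}

\subsection{Reach-Avoid Problem: Definition}

Consider a Markov process on $\R^n$ with a finite action space $\A$ and Borel transition densities $t(y|x,a)$. Fix a Borel safe set $A$ and a Borel target set $K$, and write $\Omega=A\setminus K$. Unless stated otherwise, functions are defined on $\Omega$ and integrals are taken over $\Omega$. Let $r_a(x)$ be the probability of moving from $x$ into $K$ under action $a$, and set
\[
P_af(x)=\int t(y|x,a)f(y)\,dy,\qquad \T W=\max_{a\in\A}\,(r_a+P_aW),\qquad \Sm f=\max_{a\in\A}P_af .
\]
Over a horizon $N_t$, the maximal reach-avoid probability from $x_0\in\Omega$ is $W_0^*(x_0)$, where $W^*_{N_t}=0$ and $W_k^*=\T W_{k+1}^*$ \citep{HBA14}. A \emph{policy} is a Borel map $\pi:\Omega\to\A$. We write $t_\pi(y|x)=t(y|x,\pi(x))$ and denote the corresponding operator by $P_\pi$.

Let $\bar t=|\A|^{-1}\sum_a t(\cdot|\cdot,a)$, and let $\bar t^{(k)}$ be its $k$-step density along paths that remain in $\Omega$.

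\begin{assumption}\label{ass}
The set $\Omega$ has finite positive measure. There are $c,C>0$ and $\ell\ge1$ such that $t\le C$ and $\sum_{k=1}^{\ell}\bar t^{(k)}\ge c$ on $\Omega\times\Omega$.
\end{assumption}

The assumption is in force throughout. It holds with $\ell=1$ for continuous dynamics with additive nondegenerate Gaussian noise on a bounded set. Sections 2--4 also apply to a finite set $\Omega$ with counting measure, where the assumption says that all states communicate.

\subsection{Exact Scaling Factors}

A \emph{sampling density} is a probability density $\eta$ on $\Omega$ that is positive almost everywhere. Write $\|f\|_{p,\eta}^p=\int|f|^p\eta$ and $\langle f,g\rangle_\eta=\int fg\,\eta$. Up to null sets, the scaling factor of \citet{HBA14} is
\[
B(\eta)=\operatorname*{ess\,sup}_{y}\frac1{\eta(y)}\int \mathsf e(x,y)\eta(x)\,dx,\qquad \mathsf e(x,y)=\max_{a\in\A}t(y|x,a).
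\]

\begin{definition}[Exact scaling factors]
For $1\le p<\infty$ let
\[
B_p(\eta)=\sup\frac{\|\T W-\T W'\|_{p,\eta}^p}{\|W-W'\|_{p,\eta}^p},\qquad
\Gamma(\eta)=\sup\frac{\langle \T W-\T W',W-W'\rangle_\eta}{\|W-W'\|_{2,\eta}^2},
\]
where the suprema range over bounded Borel functions that differ on a set of positive measure.
\end{definition}

\begin{lemma}\label{lem:basic}
For every sampling density $\eta$:
\begin{enumerate}
\item[(i)] $B_p(\eta)=\sup\{\|\Sm f\|^p_{p,\eta}: f\ge0,\ \|f\|_{p,\eta}=1\}$, and\\ $\Gamma(\eta)=\sup\{\langle f,\Sm f\rangle_\eta: f\ge0,\ \|f\|_{2,\eta}=1\}$;
\item[(ii)] $\Gamma(\eta)\le B_2(\eta)^{1/2}\le2\Gamma(\eta)$;
\item[(iii)] $B_p(\eta)\le B_1(\eta)=B(\eta)$.
\end{enumerate}
\end{lemma}

Thus $B$ is exact for $p=1$, and $B_p$ can replace it in the propagation of errors for every $p$. Like $B$, the new factors depend only on the transitions within $\Omega$. They are taken over all bounded functions because the iterates of a linear regression need not stay in $[0,1]$.

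\section{Stability of Fitted Value Iteration}

We now relate the two factors to the behavior of the algorithm. Let $\mathcal W$ be a nonempty convex class of bounded functions that is closed in $L^2(\eta)$, and let $\Pi$ be the projection onto it. With exact integrals in place of sample averages, least-squares FVI is the case $\tau=1$ of
\begin{equation}\label{eq:fvi}
\We_{N_t}=0,\qquad \We_k=\Pi\big((1-\tau)\We_{k+1}+\tau\,\T\We_{k+1}\big).
\end{equation}
A value $0<\tau<1$ gives the relaxed iteration, which is used to seek a fixed point when the horizon is unbounded.

\begin{proposition}\label{prop:fvi}
The iteration \eqref{eq:fvi} has the following properties.
\begin{enumerate}
\item[(a)] For $\tau=1$ and every class $\mathcal W$ as above,
\[
\|\We_k-W_k^*\|_{2,\eta}\le\sum_{j=k}^{N_t-1}B_2(\eta)^{(j-k)/2}\inf_{W\in\mathcal W}\|W-W_j^*\|_{2,\eta}.
\]
\item[(b)] If $\Gamma(\eta)<1$ and $0<\tau\le(1-\Gamma(\eta))/5$, the update is a contraction for every such class.
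\item[(c)] Suppose that $1<\rho<\Gamma(\eta)$ and that $\T0$ is not almost everywhere zero. Then there is a feature $f:\Omega\to(0,1]$ such that, for $\mathcal W=\operatorname{span}\{f\}$ and every $\tau\in(0,1]$,
\[
\We_{N_t-j}=\theta_jf,\qquad \theta_j\ge\theta_1\big(1+\tau(\rho-1)\big)^{j-1},\qquad\theta_1>0 .
\]
\end{enumerate}
\end{proposition}

The proof is standard, and (c) is the mechanism behind the divergence example of \citet{TVR96}. The bound in (a) involves only the distance of the true value functions from the class. It has no inherent Bellman error term.

\begin{remark}[Bounded classes]
Confining the class to $[0,1]$ does not cure (c). Scale $f$ to have essential supremum one and take $\mathcal W=\{\theta f:0\le\theta\le1\}$. The same proof shows that $\theta_j=1$ for large $j$. The algorithm then reports probabilities close to one at some states, however small the true values are.
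\end{remark}

\section{Optimal Scaling Factors over General Markov Processes}

\subsection{Characterization as a Capacity}

We denote entropy by $H$ and mutual information by $I$, with natural logarithms. The Jensen--Shannon divergence of two densities is
$\JS(\alpha,\beta)=H(\frac{\alpha+\beta}2)-\frac12H(\alpha)-\frac12H(\beta)\in[0,\log2]$.
The marginals of a density $q$ on $\Omega\times\Omega$ are $q^X$ and $q^Y$.

\begin{definition}[Stationary test law]
A test law consists of a random variable $U$ with finitely many values, a policy $\pi_u$ for each value $u$, and a pair $(X,Y)\in\Omega\times\Omega$. Given $U=u$, the pair has a density $q_u(x,y)$ that is at most a constant multiple of $t_{\pi_u}(y|x)$. The test law is \emph{stationary} if $X$ and $Y$ have the same distribution. We associate with it the nonnegative numbers
\[
D=\E\log\frac{q_U(X,Y)}{q_U^X(X)\,t_{\pi_U}(Y|X)},\qquad \JS=\E\,\JS(q_U^X,q_U^Y).
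\]
\end{definition}

Stationarity is imposed only after averaging over $U$. The penalty $D$ charges for altering the transitions, and this includes the cost of preventing exits from $\Omega$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $1\le p<\infty$,
\begin{align}
\min_\eta\ \log B_p(\eta)&=\sup\big\{I(U;Y)-I(U;X)-pD\big\},\label{eq:main}\\
\min_\eta\ 2\log\Gamma(\eta)&=\sup\big\{I(U;Y)-I(U;X)-2D-2\,\JS\big\}.\label{eq:main2}
\end{align}
The suprema range over stationary test laws. The minima range over sampling densities, and they are finite and attained.
\end{theorem}

Together with Proposition~\ref{prop:fvi}, this gives the stability threshold of the relaxed iteration. If \eqref{eq:main2} is negative, one density and one $\tau$ make it converge for all convex classes. If \eqref{eq:main2} is positive and the target can be reached, every density has a feature on which it diverges for all $\tau$. A single test law certifies this failure for all densities simultaneously.

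\subsection{Discussion on the Characterization}

A constant $U$ reduces the right side of \eqref{eq:main} to $-p\inf D$. This is the entropy expression, in the style of \citet{DV75}, for the slowest rate of escape from $\Omega$ under a single policy. The information terms are the additional price of using one norm for all policies. Discounting separates the two effects.

\begin{corollary}\label{cor:disc}
Let $\Omega$ be finite and $t=\gamma t_0$, where $0<\gamma<1$ and $t_0$ is a communicating stochastic kernel. Define
\[
\GP=\max\big\{I(U;Y)-I(U;X)\big\},
\]
over stationary test laws in which $Y$ is drawn from $t_0(\cdot|X,\pi_U(X))$. Then the least Lipschitz constant of $\T$ over all weighted $p$-norms is $\gamma\, e^{\Phi(p)/p}$, where $\Phi$ does not depend on $\gamma$ and decreases to $\GP$ as $p\to\infty$. If $p^*(\gamma)$ is the infimum of the exponents $p\ge1$ for which $\T$ contracts some weighted $p$-norm, then
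\[
\lim_{\gamma\uparrow1}\ (1-\gamma)\,p^*(\gamma)=\GP .
\]
\end{corollary}

The proof allows arbitrary bounded rewards $r_a$, so the corollary applies to ordinary discounted Markov decision processes. It replaces the logarithm of the size of the model, which comes from the equivalence of norms \citep{YLL26}, by the exact constant.

\begin{remark}[Every Gelfand--Pinsker capacity occurs]
Take a finite channel $Q(o|s,a)$ whose state $s$ has law $P$, and discard states and outputs that never occur. Let $x=(s,o)$ and $t_0(s',o'|s,o,a)=P(s')Q(o'|s,a)$. For $X=(S,O)$ and $Y=(S',O')$, stationarity forces $S\sim P$. Moreover $I(U;Y)=I(U;O')$ and $I(U;X)\ge I(U;S)$. Hence $\GP$ is at most the capacity $\max\{I(U;O')-I(U;S)\}$ of \citet{GP80}. Equality follows by taking an optimal $(U,S,a,O')$ for that capacity and letting $O$ be an independent copy of $O'$. So the auxiliary variable in Theorem~\ref{thm:main} is no easier to eliminate than it is in the coding problem.
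\end{remark}

\section{Optimal Scaling Factors for Small Time Steps}

We next consider the dynamics
\begin{equation}\label{eq:euler}
x_{k+1}=x_k+h\,b_a(x_k)+\sqrt h\,Z_k,
\end{equation}
where the $Z_k$ are independent standard Gaussian vectors. Any constant nondegenerate covariance reduces to this case by a linear change of coordinates. The drifts $b_a$ are smooth and bounded, with bounded derivatives. Up to a null set, $\Omega$ is a bounded connected open set with smooth boundary, and $K$ has positive measure.

For a probability vector $w$ on $\A$, let $\bar b_w=\sum_aw_ab_a$ and $v_w=\sum_aw_a|b_a-\bar b_w|^2$ be the mean and the variance of the drift. For $p>1$ define
\begin{equation}\label{eq:F}
\mathcal F_p\phi=\frac12\Delta\phi+\max_w\Big\{\bar b_w\cdot\nabla\phi+\frac{v_w}{2(p-1)}\,\phi\Big\}.
\end{equation}
This is a uniformly elliptic Hamilton--Jacobi--Bellman operator, so it has a principal Dirichlet eigenvalue \citep{L83,QS08}. That is, there are $\lambda_p\in\R$ and $\phi$ with
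\begin{equation}\label{eq:eig}
\mathcal F_p\phi=\lambda_p\phi\ \text{ and }\ \phi>0\ \text{ in }\Omega,\qquad\phi=0\ \text{ on }\partial\Omega .
\end{equation}
As the equation is semilinear, the $L^q$ and Schauder estimates give $\phi\in C^{2,\alpha}(\overline\Omega)$. Hopf's lemma gives $\nabla\phi\ne0$ on $\partial\Omega$.

\begin{theorem}\label{thm:diff}
Consider the process \eqref{eq:euler}, and let $1<p<\infty$ and $\eps>0$. There are $h_0>0$ and a smooth positive density $\eta_\eps$ on $\overline\Omega$ such that, for all $0<h<h_0$:
\begin{enumerate}
\item[(a)] $B_p(\eta_\eps)^{1/p}\le e^{h(\lambda_p+\eps)}$;
\item[(b)] $B_p(\eta)^{1/p}\ge1+h(\lambda_p-\eps)$ for every sampling density $\eta$. If $p=2$, then also $\Gamma(\eta)\ge1+h(\lambda_2-\eps)$.
\end{enumerate}
In contrast, for $p=1$,
\begin{equation}\label{eq:sqrt}
\lim_{h\to0}\ h^{-1/2}\log\min_\eta B(\eta)=\max_{x\in\overline\Omega}\ \E\max_{a\in\A}\,b_a(x)\cdot Z_0 .
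\end{equation}
\end{theorem}

The gap between $B_2^{1/2}$ and $\Gamma$ therefore closes in this limit, and the sign of $\lambda_2$ decides the stability of FVI without relaxation. If $\lambda_2<0$, then for small $h$ one smooth density makes the bound of Proposition~\ref{prop:fvi}(a) uniform in the horizon, for all convex classes. If $\lambda_2>0$, then for small $h$ every density admits a feature on which FVI diverges, at a rate close to $\lambda_2$ or larger per unit time. The proof draws these features from a fixed family of $C^2$ functions that depends on neither $h$ nor $\eta$.

Equation \eqref{eq:sqrt} shows that optimizing $B$ cannot reveal this threshold. Its right side is positive as soon as two actions have different drifts somewhere in $\Omega$. Over a fixed time $N_th$, the factor $B^{N_t/p}$ then grows at least like $\exp(\mathrm{const}/\sqrt h)$ for every choice of densities. The optimal factor $\min_\eta B_p(\eta)^{N_t/p}$ instead tends to $\exp(\lambda_pN_th)$.

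\begin{remark}[Interpretation]
If the receiver also knew the current state, one step with mixed action $w$ would carry about $hv_w/2$ nats. This is the origin of the variance in \eqref{eq:F}. In these terms, part (b) says that hiding the state from the receiver costs nothing to first order in $h$, in analogy with the dirty-paper theorem of \citet{C83}. The proof does not use this interpretation.
\end{remark}

\section{Case Study}

\subsection{Model}

We take a one-room simplification of the heating benchmark in \citet{HBA14}. The temperature rises at rate $\beta>0$ when the heater is on and falls at rate $\beta$ when it is off:
\[
x_{k+1}=x_k\pm h\beta+\nu\sqrt h\,Z_k .
\]
The set $\Omega=(0,L)$ is the range between the unsafe temperatures and the target. Stability depends only on the P\'eclet number $\Pe=\beta L/\nu^2$, and we rescale the state so that $\nu=1$.

\subsection{Stability Threshold}

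By \eqref{eq:F} and \eqref{eq:eig}, the function $y=\phi'/\phi$ satisfies $y'=2\lambda_p-\Psi(y)$, where
\[
\Psi(y)=y^2+\max_{|z|\le\beta}\Big\{2zy+\frac{\beta^2-z^2}{p-1}\Big\}
=\begin{cases}py^2+\beta^2/(p-1),&|y|\le\beta/(p-1),\\ y^2+2\beta|y|,&|y|\ge\beta/(p-1).\end{cases}
\]
This equation is autonomous, and $y$ runs from $+\infty$ to $-\infty$ across $\Omega$. Hence $y'<0$ throughout, and $L=\int_\R dy/(\Psi(y)-2\lambda_p)$. The integral increases strictly with $\lambda_p$. Evaluating it at $\lambda_p=0$ shows that $\lambda_p$ has the sign of $\Pe-\Pe_p$, where
\[
\Pe_p=2\sqrt{\frac{p-1}p}\,\arctan\sqrt{\frac p{p-1}}+\log(2p-1).
\]
For least squares the threshold is
\[
\Pe_2=\sqrt2\arctan\sqrt2+\log3\approx2.4496 .
\]
For small $h$, a suitable density stabilizes FVI on all convex classes when $\Pe<\Pe_2$, and no density does so when $\Pe>\Pe_2$. The exponent $p$ needed for a contraction grows exponentially with $\Pe$.

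The choice of density matters. For the uniform density and $0\le f\in C_c^\infty(\Omega)$, Taylor's formula gives
\[
\langle f,\Sm f\rangle_\eta=\|f\|_{2,\eta}^2+\frac hL\int\Big(\beta f|f'|-\tfrac12f'^2\Big)+o(h).
\]
As $f$ approaches $\min(x,L-x)$ in $H_0^1$, the integral tends to $L(\Pe-2)/4$. So for $2<\Pe<\Pe_2$ and small $h$, uniform sampling diverges on some feature, while the density of Theorem~\ref{thm:diff} is stable on every convex class.

\section{Conclusions and Future Work}

We have characterized the least one-step error amplification that a sampling distribution can achieve in the reach-avoid recursion. It is a penalized Gelfand--Pinsker capacity in general, and a principal eigenvalue for small time steps. This yields sharp stability thresholds, over all convex classes, for the relaxed iteration and for the unrelaxed iteration in the small-step limit.

At a fixed time step, the unrelaxed iteration is not settled when $\min\Gamma\le1\le\min B_2^{1/2}$, a range of at most a factor of two. Other open directions are controlled noise covariances, and the computation of a nearly optimal density from simulated transitions.

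\appendix

\section{Proof of Lemma \ref{lem:basic}}

\textbf{Part (i).} We have $|\T W-\T W'|\le\Sm|W-W'|$. Conversely, for bounded $f\ge0$, the functions $(\T(sf)-\T0)/s$ converge uniformly to $\Sm f$ as $s\to\infty$. This proves both formulas with bounded $f$. Monotone convergence removes that restriction.

\textbf{Part (ii).} The first inequality is Cauchy--Schwarz. For the second, suppose that $\Gamma(\eta)<\infty$, and let $f,g\ge0$ have unit norm. Choose $\pi$ with $P_\pi f=\Sm f$. The form $Q(u)=\langle u,P_\pi u\rangle_\eta$ satisfies $|Q(u)|\le\langle|u|,\Sm|u|\rangle_\eta\le\Gamma(\eta)\|u\|_{2,\eta}^2$. Therefore
\[
2\langle g,\Sm f\rangle_\eta\le Q(f+g)-Q(f-g)\le4\Gamma(\eta).
\]
This argument does not use the integrability of $\eta$.

\textbf{Part (iii).} Jensen's inequality gives $(\Sm f(x))^p\le\int\mathsf e(x,y)f(y)^p\,dy$, so $B_p\le B$. For the reverse inequality at $p=1$, let $\mathcal E_j$ be increasing finite partitions that generate the Borel sets. For a Borel set $G\subseteq\Omega$, martingale convergence gives
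\[
\sum_{E\in\mathcal E_j}\Sm\mathbf 1_{E\cap G}(x)\longrightarrow\int_G\mathsf e(x,y)\,dy
\]
for each $x$, and the sums are bounded by $|\A|$. Integrating against $\eta$ yields
$\int_G\int\mathsf e(x,y)\eta(x)\,dx\,dy\le B_1(\eta)\int_G\eta$. As $G$ is arbitrary, $B\le B_1$. \qed

\section{Proof of Proposition \ref{prop:fvi}}

All norms are those of $L^2(\eta)$, in which $\Pi$ is nonexpansive.

\textbf{Part (a).} Since $\We_k=\Pi\T\We_{k+1}$ and $\Pi W_k^*=\Pi\T W_{k+1}^*$,
\[
\|\We_k-W_k^*\|\le B_2(\eta)^{1/2}\|\We_{k+1}-W_{k+1}^*\|+\|\Pi W_k^*-W_k^*\| .
\]
The claim follows by backward induction.

\textbf{Part (b).} By Lemma~\ref{lem:basic}(ii), the squared Lipschitz constant of the update is at most
\[
(1-\tau)^2+2\tau(1-\tau)\Gamma+4\tau^2\Gamma^2\le1-2\tau(1-\Gamma)+5\tau^2\le1-\tau(1-\Gamma).
\]

\textbf{Part (c).} Choose a bounded $f\ge0$ with $\langle f,\Sm f\rangle_\eta>\rho\|f\|^2$. After adding a small constant and rescaling, we may assume $0<f\le1$. Then
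\[
\theta_{j+1}=(1-\tau)\theta_j+\tau\langle f,\T(\theta_jf)\rangle_\eta/\|f\|^2,\qquad\theta_0=0 .
\]
Hence $\theta_1>0$. Since $\T(\theta f)\ge\theta\,\Sm f$ for $\theta\ge0$, we get $\theta_{j+1}\ge(1+\tau(\rho-1))\theta_j$. \qed

\section{Proof of Theorem \ref{thm:main}}

We show that (a) every stationary test law gives a lower bound for every density; (b) any imbalance between marginals can be produced at bounded cost; (c) convex separation then yields a potential; and (d) the exponential of this potential is an optimal density.

Normalize the reference measure of $\Omega$ to have mass one, which changes neither side of \eqref{eq:main} or \eqref{eq:main2}. Bounded densities then have finite, nonpositive entropy. Call $(\pi,q)$ a \emph{component} if $q$ is a probability density on $\Omega\times\Omega$ that is at most a constant multiple of $t_\pi$. Since $t$ is bounded, $\log q$ and $\log t_\pi$ are $q$-integrable. The penalty of the component is $D(\pi,q)=\int q\log(q/t_\pi)+H(q^X)$.

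We treat the two formulas together. In the \emph{first case} put
\[
\Lambda=B_p,\qquad J(\pi,q)=H(q^X)-H(q^Y)-pD(\pi,q),\qquad(\alpha,\beta)=(q^X,q^Y).
\]
In the \emph{second case} put $p=2$ and $\Lambda=\Gamma^2$, subtract $2\,\JS(q^X,q^Y)$ from $J$, and put $\alpha=\beta=(q^X+q^Y)/2$. In both cases the function
\[
F(x,y)=\log\frac{\alpha(x)^{1-1/p}\,\beta(y)^{1/p}\,t_\pi(y|x)}{q(x,y)}
\]
is $q$-integrable, and direct substitution gives $\int qF=J(\pi,q)/p$. Since entropies are nonpositive,
\begin{equation}\label{eq:Jlow}
J(\pi,q)\ge-p\int q\log(q/t_\pi)-2\log2 .
\end{equation}
For a stationary test law, $H(X|U)-H(Y|U)=I(U;Y)-I(U;X)$. So the supremum in the theorem is $V=\sup\E J(\pi_U,q_U)$.

\medskip\noindent\textbf{Part (a): $V\le\log\Lambda(\eta)$ for every $\eta$.}
Assume $\Lambda(\eta)<\infty$, and put $\psi=\log\eta$. For a component, let $f=(\beta/\eta)^{1/p}$ and $g=(\alpha/\eta)^{1-1/p}$, with $g=1$ if $p=1$. These have unit norm in $L^p(\eta)$ and in its dual, and they coincide in the second case. By Lemma~\ref{lem:basic}(i),
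\[
\Lambda(\eta)^{1/p}\ge\langle g,P_\pi f\rangle_\eta\ge\iint q(x,y)\exp\Big(F(x,y)+\frac{\psi(x)-\psi(y)}p\Big)dx\,dy .
\]
Average this over the components of a stationary test law. With $\delta=\psi(X)-\psi(Y)$ we obtain
\[
\E\exp\big(F_U(X,Y)+\delta/p\big)\le\Lambda(\eta)^{1/p},
\]
so $\E\delta^+<\infty$. Let $\delta_M$ be defined like $\delta$, with $\psi$ truncated to $[-M,M]$. Stationarity gives $\E\delta_M^+=\E\delta_M^-$, and $\delta_M^\pm$ increases to $\delta^\pm$. Thus $\delta$ is integrable with mean zero. Jensen's inequality now gives $\E J(\pi_U,q_U)\le\log\Lambda(\eta)$.

For $\eta=1$ we have $\Lambda(\eta)\le C^p$. In particular $V<\infty$.

\medskip\noindent\textbf{Part (b): producing an imbalance.}
Let $\mathcal Z$ be the space of bounded functions with integral zero, with the unweighted $L^2$-norm. A \emph{representation} of $z\in\mathcal Z$ is a finite family of components with weights $s_u>0$ such that $\sum_us_u(q_u^X-q_u^Y)=z$. We claim that every $z$ with $\|z\|_2\le1$ has a representation satisfying
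\begin{equation}\label{eq:repair}
1\le\sum_us_u\le\ell,\qquad\sum_us_uJ(\pi_u,q_u)\ge-C_1,
\end{equation}
where $C_1$ does not depend on $z$.

The functions $\mu_\pm=z^\pm+1-\int z^+$ are bounded probability densities with $\|\mu_\pm\|_2\le2$ and $\mu_+-\mu_-=z$. Let $N(x,y)=\sum_{k=1}^\ell\bar t^{(k)}(y|x)\ge c$. Draw a path $x_0,\dots,x_k$, of random length $1\le k\le\ell$, with density
\[
\frac{\mu_+(x_0)\,\mu_-(x_k)}{N(x_0,x_k)}\prod_{i=0}^{k-1}\bar t(x_{i+1}|x_i).
\]
This is a probability law, under which the endpoints have densities $\mu_+$ and $\mu_-$. Write the expected counting measure of the steps $(x_i,x_{i+1})$ as $\varrho(x,y)\bar t(y|x)\,dx\,dy$. Its mass lies in $[1,\ell]$, and its marginals differ by $z$ because the sum over steps telescopes. Since $\bar t^{(k)}\le C$ for all $k\ge1$, we may take
\[
\varrho(x,y)\le\ell^2c^{-1}\big(C+\mu_+(x)\big)\big(C+\mu_-(y)\big).
\]
Thus $\varrho$ is bounded, and $\iint\varrho^2$ is bounded uniformly in $z$.

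Split this measure into the pieces $s_aq_a=\varrho\,t(\cdot|\cdot,a)/|\A|$, where $q_a$ has mass one, and omit pieces of mass zero. Give $q_a$ the constant policy $a$. Using \eqref{eq:Jlow}, $\log\varrho\le\varrho$ and $-s\log s\le1$, we find
\[
-s_aJ(a,q_a)\le pC\iint\varrho^2+p+2\ell\log2 .
\]
This proves \eqref{eq:repair}. For $z=0$, normalizing the weights gives a stationary test law. So $V>-\infty$.

\medskip\noindent\textbf{Part (c): separation.}
Define
\[
\mathcal P(z)=\inf\sum_us_u\big(V-J(\pi_u,q_u)\big),
\]
over all representations of $z$, where the empty family represents zero. A nonempty representation of zero is a multiple of a stationary test law, so $\mathcal P(0)=0$. By \eqref{eq:repair} and scaling, $\mathcal P(z)\le C_2\|z\|_2$ with $C_2=\ell|V|+C_1$. Joining representations of $z$ and $-z$ shows that $\mathcal P(z)\ge-C_2\|z\|_2$.

Hence $\mathcal P$ is finite, and it is subadditive and positively homogeneous. By the Hahn--Banach theorem it dominates a linear functional on $\mathcal Z$. This functional is $L^2$-bounded, so it is integration against some $\psi\in L^2$. Consequently, for every component,
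\begin{equation}\label{eq:sep}
J(\pi,q)+\int\psi\,(q^X-q^Y)\le V .
\end{equation}

\medskip\noindent\textbf{Part (d): the optimal density.}
Put $\eta=e^\psi$. Until integrability is established, define $B_p(\eta)$ and $\Gamma(\eta)$ by the formulas of Lemma~\ref{lem:basic}(i). Let $f,g\ge0$ be bounded and vanish outside $\{|\psi|\le M\}$ for some $M$, with $g=f$ in the second case. Let $\pi$ be a policy with $Q=\langle g,P_\pi f\rangle_\eta>0$. Then
\[
q(x,y)=\eta(x)g(x)\,t_\pi(y|x)f(y)/Q
\]
defines a component, and on $\{q>0\}$
\[
F(x,y)+\frac{\psi(x)-\psi(y)}p=\log Q-\log\big[g\,(\eta/\alpha)^{1-1/p}\big](x)-\log\big[f\,(\eta/\beta)^{1/p}\big](y).
\]
All terms are $q$-integrable, since $q^X$ and $q^Y$ are at most constant multiples of $g$ and $f$. By \eqref{eq:sep}, the left side has mean at most $V/p$.

In the first case, Jensen's inequality bounds the means of the last two logarithms by $\log\|g\|_{p',\eta}$ and $\log\|f\|_{p,\eta}$, where $p'$ is the conjugate exponent. In the second case their means add up to $\int\alpha\log(f^2\eta/\alpha)\le\log\|f\|_{2,\eta}^2$. In either case
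\[
\langle g,P_\pi f\rangle_\eta\le e^{V/p}\,\|g\|_{p',\eta}\|f\|_{p,\eta}.
\]
Monotone convergence extends this to all $f,g\ge0$, still with $g=f$ in the second case. Choosing $\pi$ with $P_\pi f=\Sm f$ gives $\Lambda(\eta)\le e^V$.

It remains to show that $\eta$ is integrable. We have $B_p(\eta)<\infty$, by the proof of Lemma~\ref{lem:basic}(ii) in the second case. Take $f=\mathbf 1_{\{|\psi|\le M\}}$ with $\int f>0$. The function $\sum_{k=1}^\ell\Sm^kf$ lies in $L^p(\eta)$, and by Assumption~\ref{ass} it is at least the positive constant $c\int f$. Hence $\int\eta<\infty$. Normalizing $\eta$ leaves $\Lambda(\eta)$ unchanged, and Part (a) completes the proof. \qed

\section{Proof of Corollary \ref{cor:disc}}

Let $D_0$ be the penalty computed with $t_0$, so that $D=D_0+\log(1/\gamma)$. By Theorem~\ref{thm:main},
\[
\min_\eta\log B_p(\eta)=\Phi(p)+p\log\gamma,\qquad\Phi(p)=\sup\{I(U;Y)-I(U;X)-pD_0\}.
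\]
As $\Omega$ is finite, the components form a compact set, on which $(H(q^X)-H(q^Y),\,D_0,\,q^X-q^Y)$ is continuous. The convex hull of the image is compact. Its section at $q^X-q^Y=0$ is the set of pairs $(I(U;Y)-I(U;X),D_0)$ of stationary test laws, which is therefore compact too. On this set $D_0\ge0$, with equality for a stationary chain of any fixed policy. It follows that $\Phi(p)$ decreases to $\GP$, and that $\GP\ge0$.

Some weighted $p$-norm is contracted exactly when $p\log(1/\gamma)>\Phi(p)$. This requires $p\log(1/\gamma)>\GP$. For any $\eps>0$, it holds at $p=(\GP+\eps)/\log(1/\gamma)$ once $\gamma$ is close enough to one. Since $\log(1/\gamma)\sim1-\gamma$, the limit follows. \qed

\section{Proof of Theorem \ref{thm:diff}}

Write $\lambda=\lambda_p$ and $c_w=v_w/(2(p-1))$. We first perturb the eigenfunction so that it satisfies strict inequalities up to the boundary. For $\phi_s=\phi+s\phi^2$ and $\mathcal L_w=\frac12\Delta+\bar b_w\cdot\nabla+c_w$,
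\[
\mathcal L_w\phi_s=(1+2s\phi)\,\mathcal L_w\phi+s|\nabla\phi|^2-s\,c_w\phi^2 .
\]
Maximizing over $w$ gives $\mathcal F_p\phi_s=\lambda\phi_s+s|\nabla\phi|^2+O(|s|\phi)$ for small $|s|$. The functions $\phi$ and $\nabla\phi$ have no common zero in $\overline\Omega$. So we can fix a small $s>0$ such that $\phi_{\pm s}>0$ in $\Omega$ and
\begin{equation}\label{eq:strict}
\mathcal F_p\phi_{-s}<(\lambda+\eps)\phi_{-s},\qquad\mathcal F_p\phi_s>(\lambda-\eps)\phi_s\qquad\text{on }\overline\Omega .
\end{equation}

\subsection*{Part (a): construction of the density}

Add a small positive constant to $\phi_{-s}$, take the logarithm, and approximate in $C^2(\overline\Omega)$. This gives $g\in C_c^\infty(\R^n)$ with $e^{-g}\mathcal F_pe^g<\lambda+\eps$ on $\overline\Omega$. Since $v_w=\min_m\sum_aw_a|b_a-m|^2$, the minimax theorem provides at each $x\in\overline\Omega$ a vector $m$ with
\begin{equation}\label{eq:center}
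\kappa_a:=\tfrac12\Delta g+\tfrac12|\nabla g|^2+b_a\cdot\nabla g+\frac{|b_a-m|^2}{2(p-1)}<\lambda+\eps\qquad\text{for all }a .
\end{equation}
This condition is open in $x$ and convex in $m$. A partition of unity therefore gives a smooth, compactly supported field $m(x)$ satisfying it on $\overline\Omega$. Let $\kappa<\lambda+\eps$ be the maximum of $\kappa_a(x)$ over $a\in\A$ and $x\in\overline\Omega$.

Put $d=m+\nabla g$, and extend $d$ periodically from a large cube containing its support and $\overline\Omega$. Let $\mu$ be the invariant density on the torus of the diffusion with drift $d$. It is smooth and positive, and $\frac12\Delta\mu=\operatorname{div}(d\mu)$. We take
\[
\eta_\eps\ \propto\ \mu\,e^{-pg}\quad\text{on }\Omega .
\]
Let $R(y|x)$ be the Gaussian density with mean $x+hd(x)$ and covariance $hI$. The image of $\mu$ under $x\mapsto x+hd(x)$ has density $\mu-h\operatorname{div}(d\mu)+O(h^2)$. Gaussian convolution adds $\frac h2\Delta\mu+O(h^2)$. Hence, uniformly in $y$,
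\begin{equation}\label{eq:inv}
\int_{\R^n}\mu(x)R(y|x)\,dx=\mu(y)\big(1+O(h^2)\big).
\end{equation}

For $f\ge0$ and $p'=p/(p-1)$, H\"older's inequality gives
\[
P_af(x)\le M_a(x)\Big(\int f^pe^{-pg}R(\cdot|x)\Big)^{1/p},\qquad
M_a(x)^{p'}=\int_{\R^n}e^{p'g}\,t(\cdot|x,a)^{p'}R(\cdot|x)^{1-p'} .
\]
Completing the square shows that $t^{p'}R^{1-p'}$ is $\exp\big(\frac h2p'(p'-1)|b_a-d|^2\big)$ times the Gaussian density with covariance $hI$ and mean $x+h\big(b_a+(p'-1)(b_a-d)\big)$. Taylor's formula then gives, uniformly on $\overline\Omega$,
\begin{align*}
\frac{\log M_a-g}h&=\tfrac{p'-1}2|b_a-d|^2+\big(b_a+(p'-1)(b_a-d)\big)\cdot\nabla g+\tfrac{p'}2|\nabla g|^2+\tfrac12\Delta g+O(h)\\
&=\kappa_a+O(h).
\end{align*}
The last step uses $b_a-d+\nabla g=b_a-m$ and $p'-1=1/(p-1)$. Therefore
\[
(\Sm f(x))^pe^{-pg(x)}\le e^{ph\kappa+O(h^2)}\int f(y)^pe^{-pg(y)}R(y|x)\,dy .
\]
Multiply by $\mu(x)$, integrate over $\Omega$, and use \eqref{eq:inv}. This yields $B_p(\eta_\eps)\le e^{ph\kappa+O(h^2)}$, which proves (a).

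\subsection*{Part (b): a family of features that defeats every density}

Let $f=\phi_s$. Since $\nabla f\ne0$ on $\partial\Omega$, it extends to a function in $C_c^2(\R^n)$ that is nonpositive outside $\Omega$. We will multiply $f$ by a small random oscillation that leaves the mean of $f^p$ unchanged, but whose slopes the maximizing action can exploit.

\emph{Choice of slopes.} For $x\in\overline\Omega$ and $\xi\in\R^n$, define
\[
G(x,\xi)=\tfrac12\Delta f+\max_a\,b_a\cdot(\nabla f+f\xi)-\tfrac{p-1}2f|\xi|^2-(\lambda-\eps)f,
\]
with all functions evaluated at $x$. Let $w$ attain the maximum in $\mathcal F_pf(x)$, and put $\xi_a=(b_a-\bar b_w)/(p-1)$. Then $\sum_aw_a\xi_a=0$. Choosing action $a$ at slope $\xi_a$ and using \eqref{eq:strict}, we get
\[
\sum_aw_aG(x,\xi_a)\ge\mathcal F_pf(x)-(\lambda-\eps)f(x)>0 .
\]
So the concave envelope of $G(x,\cdot)$ is positive at zero.

We use the scalar relaxation formula \citep[Theorems 5.3 and 6.9]{D08}. It states that, for a continuous $G_0:\R^n\to\R$ that is bounded above, the concave envelope of $G_0$ at zero equals
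\[
\sup\Big\{\int_{(0,1)^n}G_0(\nabla\zeta):\ \zeta\in W_0^{1,\infty}\big((0,1)^n\big)\Big\}.
\]
It applies to $G(x,\cdot)$, which is bounded above when $f(x)>0$ and constant when $f(x)=0$. After periodizing, mollifying and subtracting the mean, we obtain for each $x$ a smooth periodic $\zeta$ of mean zero with $\int_{(0,1)^n}G(x,\nabla\zeta)>0$. This inequality persists near $x$. By compactness there are finitely many such functions $\zeta_j$, nonnegative $\theta_j\in C_c^\infty(\R^n)$ that sum to one on $\overline\Omega$, and $\delta>0$, such that
\begin{equation}\label{eq:patch}
\sum_j\theta_j(x)\int_{(0,1)^n}G(x,\nabla\zeta_j(z))\,dz\ge3\delta\qquad\text{on }\overline\Omega .
\end{equation}

\emph{The random oscillation.} Let $\chi:\R\to[0,1]$ be a smooth nondecreasing function that equals the unit step outside a short interval around zero. Put
\[
\vartheta_j(x,\sigma)=\chi\Big(\sigma-\sum_{i<j}\theta_i(x)\Big)-\chi\Big(\sigma-\sum_{i\le j}\theta_i(x)\Big)\in[0,1].
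\]
For $x\in\overline\Omega$, these functions of $\sigma\in[0,1]$ are the indicators of consecutive intervals of lengths $\theta_j(x)$, except on a set whose measure is small uniformly in $x$. Let $u=(\sigma,z)$ be uniform on $[0,1]^{n+1}$. For small $\iota>0$ define
\[
k_u(x)=\Big(1+p\iota\sum_j\vartheta_j(x,\sigma)\,\zeta_j(z+x/\iota)\Big)^{1/p},\qquad
\xi_u(x)=\sum_j\vartheta_j(x,\sigma)\,\nabla\zeta_j(z+x/\iota).
\]
The law of $\xi_u(x)$ does not depend on $\iota$. By \eqref{eq:patch} we can fix $\chi$ so that $\E_uG(x,\xi_u(x))\ge2\delta$ on $\overline\Omega$. Then $k_u=1+O(\iota)$ and $\nabla\log k_u=\xi_u+O(\iota)$ uniformly, so we can fix $\iota$ with $k_u>0$ and
\begin{equation}\label{eq:osc}
\E_u\big[k_u^p\,G(x,\nabla\log k_u)\big]\ge\delta\qquad\text{on }\overline\Omega .
\end{equation}
The $\zeta_j$ have mean zero, so $\E_uk_u^p\equiv1$. Differentiating this identity once and twice gives
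\[
\E_u\big[k_u^{p-1}\nabla k_u\big]=0,\qquad\E_u\big[k_u^{p-1}\Delta k_u\big]=-(p-1)\,\E_u\big[k_u^p|\nabla\log k_u|^2\big].
\]
Put $f_u=fk_u$ and $\mathcal G_a=\frac12\Delta+b_a\cdot\nabla$. By the product rule, these identities and \eqref{eq:osc},
\begin{equation}\label{eq:gen}
\E_u\Big[k_u^{p-1}\max_a\mathcal G_af_u\Big]=\E_u\big[k_u^p\,G(x,\nabla\log k_u)\big]+(\lambda-\eps)f\ge\delta+(\lambda-\eps)f .
\end{equation}

\emph{Conclusion.} Since $f_u\le0$ outside $\Omega$, for $x\in\Omega$ we have
\[
P_af_u(x)\ge\int_{\R^n}t(y|x,a)f_u(y)\,dy=f_u(x)+h\,\mathcal G_af_u(x)+o(h).
\]
The remainder is uniform in $x$, $a$ and $u$, because the $f_u$ are bounded in $C^2$ and have equicontinuous second derivatives. For small $h$ the slack $\delta$ in \eqref{eq:gen} absorbs it, so
$\E_u[k_u^{p-1}\Sm f_u]\ge(1+h(\lambda-\eps))f$. Multiplying by $f^{p-1}$ gives
\[
\E_u\big[f_u^{p-1}\,\Sm f_u\big]\ge\big(1+h(\lambda-\eps)\big)\,\E_u\big[f_u^p\big]\qquad\text{at every point of }\Omega .
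\]
No sampling density has been used so far. Integrating against an arbitrary $\eta$ shows that some $u$ satisfies
\[
\langle f_u^{p-1},\Sm f_u\rangle_\eta\ge\big(1+h(\lambda-\eps)\big)\|f_u\|_{p,\eta}^p .
\]
For $p=2$ this is the bound on $\Gamma(\eta)$. For every $p$, H\"older's inequality gives the bound on $B_p(\eta)$.

\subsection*{Proof of \eqref{eq:sqrt}}

Let $Z$ be a standard Gaussian vector with density $\varphi$, and put $\varpi(x)=\E\max_ab_a(x)\cdot Z$. Uniformly in $x$ and $z$,
\begin{equation}\label{eq:env}
\mathsf e(x,x+\sqrt h\,z)=h^{-n/2}\varphi(z)\exp\Big(\sqrt h\,\max_a\,b_a(x)\cdot z+O(h)\Big).
\end{equation}
Hence $\sup_x\int\mathsf e(x,y)\,dy\le1+\sqrt h\max_{\overline\Omega}\varpi+O(h)$. Let $\rho$ exceed this supremum, and set $\eta_0=1$ and $\eta_{j+1}(y)=\int\eta_j(x)\mathsf e(x,y)\,dx$. The function $\eta=\sum_j\rho^{-j}\eta_j$ is positive and integrable, and after normalization it satisfies $B(\eta)\le\rho$. This proves the upper bound.

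For the lower bound, take $0\le f\in C_c^\infty(\Omega)$ with $\int f^2=1$. For every $\eta$, symmetrizing in $x,y$ and applying the arithmetic-geometric mean inequality gives
\[
B(\eta)\ge\iint f(y)^2\,\mathsf e(x,y)\frac{\eta(x)}{\eta(y)}\,dx\,dy\ge\iint f(x)f(y)\sqrt{\mathsf e(x,y)\,\mathsf e(y,x)}\,dx\,dy .
\]
By \eqref{eq:env}, the smoothness of $f$ and $b_a$, and the symmetry of $Z$, the last integral equals $1+\sqrt h\int f^2\varpi+O(h)$. Let $h\to0$, and then concentrate $f$ near a point where $\varpi$ is maximal. \qed

\end{document}
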